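\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmo}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Exact Bounds of Spearman's Footrule in the Presence of Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives short, self-contained proofs of the theorems of Zeng, Adams and Bodenham that describe the smallest and largest values of Spearman's footrule between two partially observed $n$-dimensional vectors. The lower bound is proved by comparing the sets of lowest-ranked indices in two imputations, using four set inclusions. The upper bound is proved by replacing the absolute values in the footrule with signs, after which the two vectors can be imputed separately. Both arguments treat an arbitrary pattern of missing values directly, and neither uses induction. As a by-product, the cost of computing the lower bound is reduced from $\bmo(n^2)$ to $\bmo(n\log n)$, and that of the upper bound from $\bmo(n^3)$ to $\bmo(n^2)$.
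\end{abstract}

\section{Introduction}

We consider the range of values that Spearman's footrule can take when some components of two vectors $X,Y\in\mathbb{R}^n$ are unknown. The footrule \cite{spearman,diaconis} adds up, over all indices, the distance between the rank of the index in $X$ and its rank in $Y$. Throughout, neither vector has ties.

When values are missing, each way of filling them in produces a value of the statistic. Zeng, Adams and Bodenham \cite{zeng} determined the smallest and the largest of these values. Informally, the smallest is reached by giving every missing component the rank of its partner and placing the wholly missing pairs on top. The largest is reached by sending the missing components to the two ends of the ranking, in the order opposite to that of their partners. From these two bounds they built a test of independence whose validity does not depend on why the data are missing.

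The proofs in \cite{zeng} are long. They start from a single missing value, pass through three special patterns of missingness by separate inductions, and then combine the patterns. The main obstacle is that imputing one value shifts the ranks of the others, so that ranks matched at one step may be unmatched at the next. The arguments given here do not impute values one at a time, and so this obstacle does not arise.

\subsection{Contributions}

We prove the two main theorems of \cite{zeng} in full generality. Theorem~\ref{thm:lower} below is their Theorem~2.10, on the lower bound, and Theorem~\ref{thm:upper} is their Theorem~2.21, on the upper bound. The statements are due to those authors, and our contribution is the proofs. Each proof takes less than a page and relies on no outside result.

For the lower bound, we compare a candidate directly with an arbitrary competitor. In \cite{zeng} a delicate induction is first needed to show that all candidates have the same footrule (their Proposition~2.6). Here that fact is a consequence of the comparison. For the upper bound, we write down a maximizer in a single step from an optimal vector of signs.

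The proofs also lead to explicit formulas for the two bounds, given in Propositions~\ref{prop:exist} and~\ref{prop:alg}. These can be evaluated in $\bmo(n\log n)$ and $\bmo(n^2)$ operations, compared with $\bmo(n^2)$ and $\bmo(n^3)$ in \cite{zeng}. The independence test of \cite{zeng} uses the data only through the two bounds, so it can be computed from these formulas without any other change.

\subsection{Related Work}

The closest work is \cite{zeng}, which contains the only earlier proof of the general theorems known to us. Two special cases of the lower bound are older. Papaioannou and Loukas \cite{papaioannou} showed that deleting whole pairs and reranking cannot increase the footrule. Their inequality is an ingredient in \cite{zeng}, whereas here it is a corollary. Brandenburg, Glei{\ss}ner and Hofmeier \cite{brandenburg} gave a linear-time algorithm for the least footrule between a total order and the linear extensions of an interval order, which covers the case where one vector is fully observed. Other treatments of incomplete rankings assume that the missing ranks come last \cite{fagin}, or average over the possible completions \cite{alvo}.

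Our tools are standard. The expression \eqref{eq:levels} of the footrule through the sets of lowest-ranked indices goes back at least to Sen and Salama \cite{sen}. Equivalent forms appear as the area under a Motzkin path in \cite{guay} and as the LR-distance in \cite{alimi}. Writing an $\ell_1$ norm as a maximum over signs is a familiar device, and the pair count \eqref{eq:pairs} is the one that relates a rank sum to the Mann--Whitney statistic \cite{mann}. The search over three integers in Section~\ref{sec:alg}, and the use of cumulative counts in it, follow \cite{zeng}.

\section{Exact Bounds of Spearman's Footrule in the Presence of Missing Data}

\subsection{Notation and definitions}

Write $[n]=\{1,\ldots,n\}$, and let $I(\cdot)$ be the indicator function. Let $X,Y\in\mathbb{R}^n$ each have distinct components. We partition $[n]$ into four sets, any of which may be empty:
\begin{center}
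\begin{tabular}{lcc}
\hline
 & $Y(i)$ observed & $Y(i)$ missing\\
\hline
$X(i)$ observed & $C$ & $V$\\
$X(i)$ missing & $U$ & $W$\\
\hline
\end{tabular}
\end{center}
Thus $X$ is observed on $S=C\cup V$, and $Y$ is observed on $T=C\cup U$. An \emph{imputation} of $X$ is a vector with distinct real components that agrees with $X$ on $S$. An imputation of $Y$ is defined in the same way using $T$. In particular, the true vectors are imputations of themselves.

A \emph{ranking} is a bijection $x:[n]\to[n]$, where $x(i)$ is the rank of index $i$ and rank $1$ is the lowest. We often specify a ranking by listing the indices from lowest to highest. Spearman's footrule between two rankings is
\[
D(x,y)=\sum_{i=1}^n |x(i)-y(i)|,
\]
and the footrule between two real vectors is the footrule between their rankings.

Call a pair of rankings $(x,y)$ a \emph{completion} if $x$ orders $S$ as $X$ does and $y$ orders $T$ as $Y$ does. The rankings of two imputations of $X$ and $Y$ form a completion. Conversely, every completion arises in this way, because real numbers can be inserted below, between and above the observed values in any prescribed order. The exact bounds are therefore the minimum $\Dmin$ and the maximum $\Dmax$ of $D(x,y)$ over the finitely many completions, and we state all results in these terms.

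\subsection{Lower Bound of Spearman's Footrule}

This section describes completions that attain $\Dmin$. Proofs of the theorems and propositions are collected in the Supplementary Material at the end of the paper.

\begin{theorem}[{\cite[Theorem 2.10]{zeng}}]\label{thm:lower}
Suppose $(x,y)$ is a completion such that
\begin{itemize}
\item[(i)] $x(i)=y(i)$ for all $i\in U\cup V\cup W$;
\item[(ii)] $x(i)>x(j)$ for all $i\in W$ and $j\notin W$;
\item[(iii)] $y(i)>y(j)$ for all $i\in W$ and $j\notin W$.
\end{itemize}
Then $D(x,y)\le D(x',y')$ for every completion $(x',y')$.
\end{theorem}

The idea of the proof is to cut both rankings after their $k$ lowest indices and to count the indices on which the two cuts disagree. Summed over $k$, these counts give the footrule. A competing completion has no choice about the order of the observed indices. On $S$, its cut of $x'$ therefore either contains our cut of $x$ or is contained in it, and the same holds for $y'$ and $y$ on $T$. In each of the four resulting cases, one set inclusion shows that the competitor has at least as many disagreements.

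A completion satisfying (i)--(iii) can be written down directly. Let $p=|C|$. List $S$ in increasing order of $X$, and $T$ in increasing order of $Y$, as
\[
V_0,\ c_1,\ V_1,\ \ldots,\ c_p,\ V_p
\qquad\text{and}\qquad
U_0,\ c'_1,\ U_1,\ \ldots,\ c'_p,\ U_p .
\]
Here $c_1,\ldots,c_p$ and $c'_1,\ldots,c'_p$ both enumerate $C$, and the $V_j$ and $U_j$ are the possibly empty runs of indices from $V$ and $U$ that lie around them.

\begin{proposition}\label{prop:exist}
Fix any order on $W$. The rankings
\begin{align*}
x:&\quad U_0,\ V_0,\ c_1,\ U_1,\ V_1,\ \ldots,\ c_p,\ U_p,\ V_p,\ W,\\
y:&\quad U_0,\ V_0,\ c'_1,\ U_1,\ V_1,\ \ldots,\ c'_p,\ U_p,\ V_p,\ W
\end{align*}
form a completion satisfying (i)--(iii). Consequently,
\[
\Dmin=\sum_{j,l:\ c_j=c'_l}|z_j-z_l|,
\qquad\text{where}\quad z_j=j+\sum_{q<j}\big(|U_q|+|V_q|\big).
\]
\end{proposition}

\begin{remark}
Once the observed values are sorted, the two lists and the sum, which has $p$ terms, take $\bmo(n)$ operations. Hence $\Dmin$ can be computed in $\bmo(n\log n)$ operations.
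\end{remark}

\begin{remark}
If $U=V=\emptyset$, then $z_j=j$, and $\Dmin$ is the footrule of the complete pairs after reranking. This recovers the inequality of \cite{papaioannou} and shows that it is tight.
\end{remark}

\subsection{Upper Bound of Spearman's Footrule}

We now turn to $\Dmax$, which is attained within a small family of completions.

\begin{theorem}[{\cite[Theorem 2.21]{zeng}}]\label{thm:upper}
There is a completion $(x_*,y_*)$ with $D(x_*,y_*)=\Dmax$ and the following properties.
\begin{itemize}
\item[(a)] In $x_*$, each index in $U$ lies below all of $S$ or above all of $S$. Moreover, $x_*(i)>x_*(j)$ whenever $i,j\in U$ and $Y(i)<Y(j)$.
\item[(b)] In $y_*$, each index in $V$ lies below all of $T$ or above all of $T$. Moreover, $y_*(i)>y_*(j)$ whenever $i,j\in V$ and $X(i)<X(j)$.
\item[(c)] In $x_*$, each index in $W$ lies below all of $[n]\setminus W$ or above all of $[n]\setminus W$. Moreover, $x_*(i)+y_*(i)=n+1$ for all $i\in W$.
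\end{itemize}
\end{theorem}

In the notation of \cite{zeng}, properties (a), (b) and (c) express membership of the sets $\mathcal{X}(Y;U,[n]\setminus W,n)$, $\mathcal{X}(X;V,[n]\setminus W,n)$ and $\mathcal{Y}(W,n)$, respectively.

For the proof, we fix the sign of each difference $x(i)-y(i)$. The footrule then becomes a linear function of $x$ minus a linear function of $y$, and the two can be optimized separately. In $x$, the missing indices of positive sign belong at the top and those of negative sign at the bottom. In $y$ it is the other way round.

\subsection{An efficient algorithm for computing the upper bound}\label{sec:alg}

Write $m_1=|U|$, $m_2=|V|$ and $m_3=|W|$. The value of the maximizer built in the proof of Theorem~\ref{thm:upper} depends only on three integers: the numbers $r_1$ and $r_3$ of indices from $U$ and $W$ placed at the bottom of $x_*$, and the number $r_2$ of indices from $V$ placed at the bottom of $y_*$. The next result shows that $r_3$ interacts with $r_1$ and $r_2$ only through $r_1-r_2$, so that the triples need not all be visited.

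For $i\in S$, let $a(i)$ be the rank of $X(i)$ among the observed components of $X$. For $i\in T$, define $b(i)$ from $Y$ in the same way. Let $u_1,\ldots,u_{m_1}$ list $U$ in decreasing order of $Y$, and let $v_1,\ldots,v_{m_2}$ list $V$ in decreasing order of $X$. Define
\begin{align*}
F(t)&=\sum_{i\in C}|a(i)-b(i)+t|,\\
f(r)&=\sum_{j\le r}\big(b(u_j)-j\big)+\sum_{j>r}\big(|S|+j-b(u_j)\big),\\
g(r)&=\sum_{j\le r}\big(a(v_j)-j\big)+\sum_{j>r}\big(|T|+j-a(v_j)\big).
\end{align*}

\begin{proposition}\label{prop:alg}
With $h=2r_3-m_3$, let
\begin{align*}
G(r_1,r_2)&=f(r_1)+g(r_2)+4r_1r_2-m_1r_2-m_2r_1,\\
H(s,r_3)&=F(s+h)+h(m_1-m_2-2s)+r_3(n-r_3)+(m_3-r_3)(n-m_3+r_3).
\end{align*}
Then $\Dmax$ is the maximum of $G(r_1,r_2)+H(r_1-r_2,r_3)$ over all integers $r_1,r_2,r_3$ with $0\le r_l\le m_l$ for $l=1,2,3$.
\end{proposition}

\begin{remark}
After sorting, all values of $f$ and $g$ are obtained from prefix sums in $\bmo(n)$ operations. The values $F(t)$ for integers $|t|\le n$ are also obtained in $\bmo(n)$ operations from cumulative counts, since
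\[
F(t+1)-F(t)=2\,\big|\{i\in C: a(i)-b(i)+t\ge0\}\big|-|C|.
\]
For each $s\in\{-m_2,\ldots,m_1\}$, record the largest value of $G(r_1,r_2)$ with $r_1-r_2=s$. Then add $H(s,r_3)$ and maximize over $(s,r_3)$. The total cost is $\bmo(n\log n+m_1m_2+m_1m_3+m_2m_3)$, which is $\bmo(n^2)$.
\end{remark}

\section*{Supplementary Material}

\appendix

\section{Proof of the lower bound}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $A_k=\{i:x(i)\le k\}$ and $B_k=\{i:y(i)\le k\}$. An index $i$ belongs to exactly one of these two sets for $|x(i)-y(i)|$ values of $k$. Also $|A_k\setminus B_k|=|B_k\setminus A_k|$, because both sets have $k$ elements. Hence
\begin{equation}\label{eq:levels}
D(x,y)=2\sum_{k=1}^n|A_k\setminus B_k|.
\end{equation}
The same identity holds for $(x',y')$, with sets $A'_k$ and $B'_k$.

By (i)--(iii), we have $A_k=B_k$ for $k>n-|W|$. For $1\le k\le n-|W|$, choose $k'$ such that $|A'_{k'}\setminus W|=k$. Different values of $k$ give different values of $k'$. By \eqref{eq:levels}, it is therefore enough to fix such a $k$, to write
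\[
A=A_k,\qquad B=B_k,\qquad A'=A'_{k'},\qquad B'=B'_{k'},
\]
and to show that $\delta\le\delta'$, where
\[
\delta=|A\setminus B|=|B\setminus A|,\qquad \delta'=|A'\setminus B'|=|B'\setminus A'|.
\]
Conditions (i)--(iii) give the following property:
\begin{equation}\label{eq:P}
\text{$A$ and $B$ avoid $W$, and each index in $U\cup V$ lies in both or in neither.}
\end{equation}
Since $x$ and $x'$ order $S$ in the same way, $A\cap S$ and $A'\cap S$ are initial segments of one ordered set, so one of them contains the other. The same is true of $B\cap T$ and $B'\cap T$. Thus at least one of four cases occurs.

\begin{enumerate}
\item \emph{$A\cap S\subseteq A'$ and $B'\cap T\subseteq B$.} By \eqref{eq:P}, the set $A\setminus B$ lies in $C=S\cap T$. Hence $A\setminus B\subseteq A'\setminus B'$, and $\delta\le\delta'$.

\item \emph{$A'\cap S\subseteq A$ and $B\cap T\subseteq B'$.} In the same way $B\setminus A\subseteq B'\setminus A'$, and $\delta\le\delta'$.

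\item \emph{$A\cap S\subseteq A'$ and $B\cap T\subseteq B'$.} By \eqref{eq:P}, we have $A\cup B=(A\cap S)\cup(B\cap T)$, which lies in $(A'\cup B')\setminus W$. Hence
\[
k+\delta=|A\cup B|\le|A'\setminus W|+|B'\setminus A'|=k+\delta'.
\]

\item \emph{$A'\cap S\subseteq A$ and $B'\cap T\subseteq B$.} Let $i\in(A'\cap B')\setminus W$. If $i\in C$, then $i$ lies in both $A$ and $B$. If $i\in U\cup V$, then $i$ lies in at least one of them, and so in both by \eqref{eq:P}. Hence $(A'\cap B')\setminus W\subseteq A\cap B$, and
\[
k-\delta'=|A'\setminus W|-|A'\setminus B'|\le|A\cap B|=k-\delta.
\]
\end{enumerate}
In every case $\delta\le\delta'$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

Deleting $U\cup W$ from the list for $x$ leaves $S$ in increasing order of $X$. Deleting $V\cup W$ from the list for $y$ leaves $T$ in increasing order of $Y$. So $(x,y)$ is a completion. The two lists differ only in the positions occupied by $C$, and both end with $W$, which gives (i)--(iii). Finally, $x(c_j)=y(c'_j)=z_j$, so the formula follows from Theorem~\ref{thm:lower}. \qed

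\section{Proof of the upper bound}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

For a completion $(x,y)$ and signs $\eps\in\{-1,1\}^n$, let
\[
L(\eps,x,y)=\sum_{i=1}^n\eps(i)x(i)-\sum_{i=1}^n\eps(i)y(i).
\]
Then $D(x,y)=\max_\eps L(\eps,x,y)$. Fix a triple $(\eps,x,y)$ that maximizes $L$, so that $L(\eps,x,y)=\Dmax$. Split $U$, $V$ and $W$ by sign into $U_\pm$, $V_\pm$ and $W_\pm$.

\medskip\noindent\emph{Step 1: the signs are ordered.} Let $i\in U_+$ and $j\in U_-$. Exchange $x(i)$ with $x(j)$, and $\eps(i)$ with $\eps(j)$. The result is still a completion, the first sum in $L$ is unchanged, and $L$ changes by $2(y(i)-y(j))$. By maximality, $Y(i)<Y(j)$. Similarly, for $i\in V_+$ and $j\in V_-$, exchanging the values of $y$ and of $\eps$ changes $L$ by $2(x(j)-x(i))$, so $X(i)>X(j)$.

\medskip\noindent\emph{Step 2: the candidate.} Define two rankings by the lists
\begin{equation}\label{eq:lists}
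x_*:\ \ W_-,\ U_-,\ S,\ U_+,\ W_+,
\qquad\qquad
y_*:\ \ W_+,\ V_+,\ T,\ V_-,\ W_-.
\end{equation}
The blocks $S$ and $T$ are in their observed orders, so $(x_*,y_*)$ is a completion. The blocks $U_\pm$ are in decreasing order of $Y$, and the blocks $V_\pm$ are in decreasing order of $X$. By Step~1, the whole of $U$ then appears in $x_*$ in decreasing order of $Y$, and the whole of $V$ appears in $y_*$ in decreasing order of $X$. This gives (a) and (b). Each of the blocks $W_\pm$ is listed in any order in $x_*$ and in the opposite order in $y_*$. This gives (c).

\medskip\noindent\emph{Step 3: the candidate is optimal.} A rank is one more than the number of indices below it. Hence, for any ranking $z$,
\begin{equation}\label{eq:pairs}
\sum_{i=1}^n\eps(i)z(i)=\sum_{i=1}^n\eps(i)+\sum_{i<j}\eps\big(\text{the higher of $i$ and $j$ in $z$}\big).
\end{equation}
Compare $z=x_*$ with $z=x$. A pair $\{i,j\}$ contributes the same amount to both if $\eps(i)=\eps(j)$ or if $i,j\in S$. In every other pair, \eqref{eq:lists} shows that $x_*$ puts the index of positive sign higher, so the pair contributes the largest possible amount, $+1$. Thus $\sum_i\eps(i)x_*(i)\ge\sum_i\eps(i)x(i)$. The same argument with $-\eps$ and $T$ in place of $\eps$ and $S$ gives $\sum_i\eps(i)y_*(i)\le\sum_i\eps(i)y(i)$. Therefore
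\begin{equation}\label{eq:chain}
\Dmax\ge D(x_*,y_*)\ge L(\eps,x_*,y_*)\ge L(\eps,x,y)=\Dmax,
\end{equation}
and equality holds throughout. \qed

\section{Proof of the formula for the upper bound}

\subsection{Proof of Proposition~\ref{prop:alg}}

Given $(r_1,r_2,r_3)$, put $U_-=\{u_1,\ldots,u_{r_1}\}$ and $V_+=\{v_1,\ldots,v_{r_2}\}$, and let $W_-$ be any $r_3$ indices from $W$. Let $U_+$, $V_-$ and $W_+$ be the complements of these sets in $U$, $V$ and $W$. This defines signs $\eps$ outside $C$, and \eqref{eq:lists} defines a completion $(x_*,y_*)$. Consider
\[
M=\sum_{i\in C}|x_*(i)-y_*(i)|+\sum_{i\notin C}\eps(i)\big(x_*(i)-y_*(i)\big).
\]
We always have $M\le D(x_*,y_*)\le\Dmax$. By Step~1 in Appendix~\ref{app:upper}, the optimal signs chosen there have the above form outside $C$. For those signs, \eqref{eq:chain} gives $M\ge L(\eps,x_*,y_*)=\Dmax$. It remains to show that $M=G(r_1,r_2)+H(r_1-r_2,r_3)$.

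Reading the ranks from \eqref{eq:lists}, we have
\begin{align*}
x_*(i)&=a(i)+r_1+r_3\quad(i\in S), & x_*(u_j)&=r_3+j+|S|\,I(j>r_1),\\
y_*(i)&=b(i)+r_2+m_3-r_3\quad(i\in T), & y_*(v_j)&=m_3-r_3+j+|T|\,I(j>r_2).
\end{align*}
The contributions to $M$ are therefore
\begin{align*}
\text{from } C:&\quad F(r_1-r_2+h),\\
\text{from } U:&\quad f(r_1)+(m_1-2r_1)(h-r_2),\\
\text{from } V:&\quad g(r_2)+(2r_2-m_2)(h+r_1).
\end{align*}
Each of the blocks $W_\pm$, if it has $r$ elements, contributes $\sum_{j=1}^r(n+1-2j)=r(n-r)$. Here $r=r_3$ for $W_-$ and $r=m_3-r_3$ for $W_+$. Adding the five contributions gives $G(r_1,r_2)+H(r_1-r_2,r_3)$. \qed

\end{document}
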